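# Jensen gaps and the diversification principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measure of variability respects diversification if it is quasi-convex. Hu and Wang (2026) showed that, for a measurable generator $f$ on the whole real line, the Jensen gap $J_f(X)=\mathbb E[f(X)]-f(\mathbb E[X])$ is quasi-convex only if it is a multiple of the variance. On positive random variables, however, the excess growth rate is quasi-convex without being convex. We find all such gaps. For a measurable, non-affine $f$ on $(0,\infty)$, the gap $J_f$ is quasi-convex if and only if it is convex or, up to an affine term in $f$, we have $f'=-1/h'$ for an increasing generator $h$ of a nonzero convex gap. This correspondence sends the variance to the excess growth rate. It comes from a criterion valid on every open interval, which shows that quasi-convexity is preserved by increasing Möbius transformations of $f'$ and can be tested on three states. On two states, for convex non-affine $f$, it amounts to the weaker condition that $(f'')^{-1/2}$ is concave. On an open convex cone in $\mathbb R^d$, every quasi-convex, non-convex gap with a measurable generator depends on a single linear combination of the components. Differentiability of the generator is derived rather than assumed.

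**Keywords:** Jensen gap, quasi-convexity, diversification, measures of variability, excess growth rate

## 1 Introduction

Let $\mathbb D$ be an open interval. Each function $f:\mathbb D\to\mathbb R$ generates a *Jensen gap*
$$J_f(X)=\mathbb E[f(X)]-f(\mathbb E[X])\tag{1}$$
on random variables with values in $\mathbb D$. The generators $x^2$, $x\log x$ and $-\log x$ give the variance, the entropy functional and the excess growth rate of portfolio theory (Campbell and Wong, 2025). For a concave utility function $U$, the gap $J_{-U}$ is the utility premium. Hu and Wang (2026) proved that, on simple random variables, Jensen gaps are exactly the real-valued law-invariant functionals that obey the *decomposition principle*, the analogue of the law of total variance.

A second natural requirement is the *diversification principle*: a portfolio of two positions should be no more variable than the worse of the two. This is quasi-convexity, advocated for risk measures by Cerreia-Vioglio et al. (2011). For $\mathbb D=\mathbb R$ and measurable $f$, Hu and Wang (2026, Proposition 1) showed that quasi-convexity of $J_f$ is equivalent to convexity and leaves only the nonnegative multiples of the variance. On smaller intervals, the convex gaps are well understood. Call $f$ *regular* if it is $C^2$ with $f''>0$. For regular $f$,
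$$J_f\text{ is convex}\iff 1/f''\text{ is concave};\tag{2}$$
see Burbea and Rao (1982), Latała and Oleszkiewicz (2000) and Chafaï (2004, 2006).

Gross returns and incomes are positive, and on the half-line the two notions differ. The inequality $J_{-\log}(X)\le c$ can be written as
$$\exp(\mathbb E[\log X])\ge e^{-c}\,\mathbb E[X].$$
The geometric mean is concave, so the excess growth rate is quasi-convex. By (2), it is not convex. This raises the question of the paper: which Jensen gaps satisfy the diversification principle?

The closest results are the proposition of Hu and Wang and the criterion (2). To our knowledge, quasi-convex gaps have not been characterized on any interval other than $\mathbb R$. We characterize them on every open interval, assuming only that $f$ is measurable. The answer has a symmetry that (2) lacks: quasi-convexity survives increasing Möbius transformations of $f'$. On the half-line, this symmetry accounts for every example. Up to an affine term in the generator, each quasi-convex, non-convex gap arises from a convex gap $J_h$ through
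$$f'=-1/h'.$$
In this sense, the excess growth rate is the reciprocal of the variance.

Section 2 solves the problem on two states and derives the regularity of the generator. Section 3 gives the criterion on a general open interval. Section 4 classifies the generators on the half-line and determines which powers of the non-convex gaps are convex. Section 5 shows that, on cones, these gaps are a one-dimensional phenomenon. Section 6 concludes, and the proofs are in the appendices.

**Related technical results in the literature.** Debreu and Koopmans (1982) and Crouzeix and Lindberg (1986) study quasi-convex sums of functions of separate variables. Their results do not cover (1), whose last term couples all states. We use a classical second-order test for quasi-convexity; see Crouzeix and Ferland (1982). Replacing inequalities over all risks by a supporting line is a familiar device in risk theory (Gollier and Kimball, 2018). For convexity of generalized means without smoothness assumptions, see Páles and Pasteczka (2023). Multivariate and matrix counterparts of (2) appear in Bauschke and Borwein (2001) and Virosztek (2017). The quasiconvex Jensen divergences of Nielsen and Hadjeres (2019) are different objects, built from a quasi-convex generator.

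**Notation.** The probability space is atomless, measurability of functions is in the Borel sense, and $\mathbb R_+=(0,\infty)$. The set $\mathcal X_s(\mathbb D)$ consists of the random variables taking finitely many values, all in $\mathbb D$. Jensen gaps are considered on this set unless stated otherwise. For a finite $\sigma$-algebra $\mathcal G$, a property holds *on $\mathcal G$* if it holds for the $\mathcal G$-measurable elements of $\mathcal X_s(\mathbb D)$. Null atoms are ignored. A function $W$ on $\mathbb D$ is *concave at $m$* if some affine function dominates $W$ on all of $\mathbb D$ and equals it at $m$. On an open convex set, $W$ is concave if and only if it is concave at every point.

## 2 Quasi-convexity on a binary sigma-algebra

We study the following property of a functional $\rho:\mathcal X_s(\mathbb D)\to\mathbb R$.

**(QC)** Quasi-convexity: $\rho(tX+(1-t)Y)\le\max\{\rho(X),\rho(Y)\}$ for all $X,Y$ and $t\in[0,1]$.

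On a $\sigma$-algebra with two atoms, of probabilities $p$ and $q=1-p$, the Jensen gap is the function
$$F_p(x,y)=pf(x)+qf(y)-f(px+qy).$$

**Theorem 1.** *Let $f$ be convex and non-affine on an open interval $\mathbb D$, and fix $p\in(0,1)$. The following statements are equivalent:*

*(i) $F_p$ is quasi-convex on $\mathbb D^2$;*

*(ii) $f$ is regular and $(f'')^{-1/2}$ is concave.*

The proof is in Appendix A. Condition (ii) does not involve $p$, so quasi-convexity on one nontrivial binary $\sigma$-algebra implies it on all of them.

*Remark 1.* For $f\in C^4$ with $f''>0$, condition (ii) says that the Schwarzian derivative of $f'$ is nonnegative. It is also the classical condition for $f'$ to be monotone on $2\times2$ matrices (Donoghue, 1974). We do not use either description.

## 3 Characterization of quasi-convex Jensen gaps

With more states, a further condition appears, and three states already reveal all of it.

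**Theorem 2.** *Let $f$ be measurable and non-affine on an open interval $\mathbb D$. The following statements are equivalent:*

*(i) $J_f$ satisfies (QC);*

*(ii) $J_f$ satisfies (QC) on every finite $\sigma$-algebra with at most three atoms;*

*(iii) $f$ is regular, and for every $m\in\mathbb D$ there is $(a,b)\in\mathbb R^2\setminus\{(0,0)\}$ such that*
$$\frac{(a+bf')^2}{f''}\quad\text{is concave at }m.\tag{3}$$

The proof is in Appendix B. By (2), convexity is the case in which $b=0$ works for every $m$. Example 3 below shows that three atoms cannot be replaced by two.

**Corollary 1.** *Let $f$ be regular on an open interval $\mathbb D$, and let*
$$\tilde f'=\frac{c_1f'+c_2}{c_3f'+c_4},$$
*where $c_1c_4-c_2c_3>0$ and the denominator has no zero in $\mathbb D$. Then $J_{\tilde f}$ satisfies (QC) if and only if $J_f$ does.*

To see this, normalize $c_1c_4-c_2c_3=1$. Then $\tilde f''=f''/(c_3f'+c_4)^2$, and
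$$\frac{(a+b\tilde f')^2}{\tilde f''}=\frac{\big(ac_4+bc_2+(ac_3+bc_1)f'\big)^2}{f''}.$$
Thus $f$ and $\tilde f$ produce the same family of functions in (3).

On a bounded interval, the pair $(a,b)$ may have to vary with $m$.

**Example 1.** Let $f=-\log\cos$ on $(-\pi/2,\pi/2)$. The functions in (3) are the positive multiples of $\cos^2(x-c)$, $c\in\mathbb R$. The choice $c=m$ gives a function with a global maximum at $m$, so $J_f$ satisfies (QC). None of these functions is concave on the whole interval. Hence $J_f$ does not come from a convex gap through Corollary 1.

*Remark 2.* For convex $f$, (QC) extends from simple to integrable $\mathbb D$-valued random variables, with $\infty$ allowed as a value. Given $X$ and $Y$, take finite $\sigma$-algebras $\mathcal G_n\uparrow\sigma(X,Y)$. By Hu and Wang (2026, Proposition S.1), $J_f(\mathbb E[Z\mid\mathcal G_n])\to J_f(Z)$ for every convex combination $Z$ of $X$ and $Y$, so the inequality passes to the limit.

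## 4 Identifying the generator on the half-line

On $\mathbb R_+$, the behavior of $f$ at infinity determines $(a,b)$ in (3) up to a factor. This makes the classification explicit.

**Theorem 3.** *Let $f:\mathbb R_+\to\mathbb R$ be measurable and non-affine. The following statements are equivalent:*

*(i) $J_f$ satisfies (QC);*

*(ii) $f$ is regular and, with $\theta=\lim_{x\to\infty}f'(x)$, one of the following holds:*

- *(a) $\theta=\infty$ and $1/f''$ is concave;*
- *(b) $\theta<\infty$ and $R=(f'-\theta)^2/f''$ is concave;*

*(iii) $J_f$ is convex, or $f'=\theta-1/h'$ for some $\theta\in\mathbb R$ and some regular $h$ such that $h'>0$ and $J_h$ is convex.*

*Moreover, $J_f$ is convex in case (a) and is not convex in case (b).*

The proof is in Appendix C. We call the generators in case (b) *reciprocal*. Since $h''=1/R$, they are exactly the functions with
$$f'(x)=\theta-\left(c+\int_0^x\frac{\mathrm dy}{R(y)}\right)^{-1},$$
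where $\theta\in\mathbb R$, $c\ge0$, and $R$ is positive and concave with $\int_0^1\mathrm dy/R(y)<\infty$. The choice $R=1$ and $\theta=c=0$ gives $h(x)=x^2/2$ and $f=-\log$.

The result also has an axiomatic form. Consider the following properties, where $\rho(X\mid\mathcal G)$ is $\rho$ evaluated at the conditional law of $X$.

**(LI)** Law invariance: $\rho(X)$ depends only on the law of $X$.

**(BD)** Binary decomposition: $\rho(X)=\rho(\mathbb E[X\mid\mathcal G])+\mathbb E[\rho(X\mid\mathcal G)]$ whenever $\mathcal G$ is generated by one event.

**(N)** Nonnegativity: $\rho\ge0$.

By Hu and Wang (2026, Theorem 2), these three properties hold together exactly when $\rho=J_f$ for a convex $f$. Theorem 3 therefore gives the following.

**Corollary 2.** *A functional $\rho:\mathcal X_s(\mathbb R_+)\to\mathbb R$ satisfies (LI), (BD), (N) and (QC) if and only if $\rho=0$ or $\rho=J_f$ for some $f$ as in Theorem 3(ii).*

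**Example 2.** Let $f''(x)=x^{\alpha-2}$, which covers the logarithmic, $x\log x$ and power generators. Theorem 1 rules out (QC) for $\alpha\notin[0,2]$. Case (a) holds for $\alpha\in[1,2]$. Case (b) holds for $\alpha\in[0,1)$, with $R(x)=x^\alpha/(1-\alpha)^2$, and the corresponding $h$ has exponent $2-\alpha$. In particular, under constant positive relative risk aversion, the utility premium is quasi-convex exactly when that risk aversion is at most one. Exponential generators fail the condition of Theorem 1 on every interval.

**Example 3.** Let $f(x)=x^2/2-\log x$, so that $J_f$ is half the variance plus the excess growth rate. The function $(f'')^{-1/2}=x/\sqrt{1+x^2}$ is concave, so (QC) holds on every binary $\sigma$-algebra. However, $\theta=\infty$ and $1/f''=x^2/(1+x^2)$ is not concave. Hence (QC) fails on some $\sigma$-algebra with three atoms.

A quasi-convex functional may be an increasing transform of a convex one. For power transforms of the gaps in case (b), there is an exact test.

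**Proposition 1.** *Let $f$ be reciprocal, with $R$ as in Theorem 3, and let $r>1$. Then $(J_f)^r$ is convex if and only if $R+f/(r-1)$ is concave.*

The proof is in Appendix C. In Example 2 with $\alpha\in(0,1)$, the condition is $r\ge1/\alpha$. For the excess growth rate, it fails for every $r$.

## 5 Extensions to random vectors

Formula (1) and property (QC) also make sense for random vectors. One might expect many more non-convex examples on $\mathbb R_+^d$. In fact, all of them come from Theorem 3.

**Theorem 4.** *Let $\mathbb D\subseteq\mathbb R^d$ be a nonempty open convex cone, and let $f:\mathbb D\to\mathbb R$ be measurable. The following statements are equivalent:*

*(i) $J_f$ satisfies (QC) and is not convex;*

*(ii) up to an affine term, $f(x)=f_0(\langle\pi,x\rangle)$, where $f_0$ is reciprocal and $\pi\in\mathbb R^d$ satisfies $\langle\pi,x\rangle>0$ for all $x\in\mathbb D$.*

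The proof is in Appendix D. On $\mathbb R_+^d$, such a gap measures the variability of one long-only portfolio and nothing else.

**Example 4.** Let $f=-\log\det$ on the positive definite $n\times n$ matrices, with $n\ge2$. Along a ray, $J_f$ is $n$ times the excess growth rate, so it is not convex. Since $f$ is strictly convex, it does not have the form in (ii). Thus this matrix version of the excess growth rate is not quasi-convex.

## 6 Conclusion

For nonnegative law-invariant functionals on the real line, the decomposition and diversification principles single out the variance up to scale. On the half-line, they admit exactly the convex Jensen gaps and their reciprocals. On cones in higher dimension, no further non-convex gaps arise from measurable generators. On bounded open intervals, Theorem 2 gives a necessary and sufficient condition but no explicit parametrization, and Example 1 shows that Möbius images of convex gaps do not exhaust the class.

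## Appendix A. Proofs of results in Section 2

We begin with two lemmas. The second is a version of the test in Crouzeix and Ferland (1982), and we include its short proof.

**Lemma S.1.** *Let $f$ be convex on an open convex set $\mathbb D\subseteq\mathbb R^d$, and let $F_p$ be quasi-convex for some $p\in(0,1)$. If $f$ is affine on one nondegenerate segment, then it is affine on every parallel segment in $\mathbb D$.*

*Proof.* We have $F_p\ge0$, and $F_p(x,y)=0$ exactly when $f$ is affine on $[x,y]$. The zero set of $F_p$ is convex and contains the diagonal. Suppose it contains $(z_0-v,z_0+v)$. Any $z\in\mathbb D$ can be written as $tz_0+(1-t)z_1$ with $z_1\in\mathbb D$ and small $t>0$. Then the zero set contains $(z-tv,z+tv)$. So $f$ is locally affine, hence affine, on every line with direction $v$. ∎

**Lemma S.2.** *Let $F$ be $C^2$ on an open convex subset of $\mathbb R^N$, and suppose that each critical point of $F$ is a global minimizer. Then $F$ is quasi-convex if and only if $D^2F(z)[v,v]\ge0$ whenever $\nabla F(z)\neq0$ and $\langle\nabla F(z),v\rangle=0$.*

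*Proof.* If the inequality fails, $F$ has a strict local maximum along a line, so it is not quasi-convex.

Conversely, assume the inequality. Suppose that the maximum of $\phi(t)=F(z+tv)$ on $[0,1]$ exceeds both $\phi(0)$ and $\phi(1)$, and let $t_0$ be the largest maximizer. Then $\phi'(t_0)=0$. The point $z+t_0v$ is not a global minimizer, so $\nabla F\ne0$ near it. At $z+tv$, the vector $v-\phi'(t)\nabla F/|\nabla F|^2$ is orthogonal to $\nabla F$. Applying the inequality to this vector gives $\phi''\ge-K|\phi'|$ near $t_0$, for some constant $K$.

There are points $t_2>t_0$, arbitrarily close to $t_0$, with $\phi'(t_2)<0$. Let $t_1\in[t_0,t_2)$ be the last zero of $\phi'$ before $t_2$. On $[t_1,t_2]$ we have $\phi''\ge K\phi'$, so $e^{-Kt}\phi'(t)$ is increasing. This gives $\phi'(t_2)\ge0$, a contradiction. ∎

*Proof of Theorem 1.* For $m\in\mathbb D$ and $t>0$, write $x=m-qt$ and $y=m+pt$, so that $px+qy=m$. We only consider $t$ with $x,y\in\mathbb D$.

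(i)⇒(ii): By Lemma S.1, $f$ is strictly convex.

*Step 1: $f$ is $C^1$.* Suppose that the one-sided derivatives at $m$ satisfy $\sigma_-<\sigma_+$, and take $\sigma\in(\sigma_-,\sigma_+)$. Choose $t$ such that $f$ is differentiable at $x$ and $y$. Put $A=\sigma-f'(x)>0$ and $B=f'(y)-\sigma>0$, and define
$$\phi(s)=F_p(x+sB/p,\;y+sA/q).\tag{S.1}$$
Since $Bf'(x)+Af'(y)=(A+B)\sigma$, the one-sided derivatives of $\phi$ are $\phi'_\pm(0)=(A+B)(\sigma-\sigma_\pm)$. So $\phi$ has a strict local maximum at $0$, contrary to (i). Hence $g=f'$ exists everywhere, and it is continuous and strictly increasing.

*Step 2: a three-point inequality.* From now on, let
$$A=g(m)-g(x),\qquad B=g(y)-g(m),\qquad \bar\gamma(m)=\limsup_{s\to0}\frac{f(m+s)-f(m)-g(m)s}{s^2/2}.$$
At $z=(x,y)$, the gradient $\nabla F_p(z)=(-pA,qB)$ is nonzero and orthogonal to the direction in (S.1).

We claim that $\phi(s)\ge\phi(0)$ for all admissible $s$. Otherwise, moving the corresponding point slightly in the direction $\nabla F_p(z)$ gives a point $z'$ with $F_p(z')<F_p(z)$ and $\langle\nabla F_p(z),z'-z\rangle>0$. Then $F_p$ exceeds $F_p(z)$ somewhere on $[z,z']$, contrary to (i).

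For fixed $m$ and almost every $t$, the monotone function $g$ is differentiable at $x$ and $y$. Expanding $\phi(s)\ge\phi(0)$ to second order at these two points gives
$$(A+B)^2\,\bar\gamma(m)\le B^2g'(x)/p+A^2g'(y)/q.$$
As functions of $t$, we have $A'=qg'(x)$ and $B'=pg'(y)$. The last inequality therefore reads
$$pq\,\bar\gamma(m)\le\frac{\mathrm d}{\mathrm dt}\frac{AB}{A+B}.$$
The function $AB/(A+B)=(1/A+1/B)^{-1}$ increases in $t$ and tends to $0$ as $t\downarrow0$. The increment of an increasing function is at least the integral of its derivative. Hence, for all admissible $m$ and $t$,
$$pqt\,\bar\gamma(m)\le\frac{AB}{A+B}.\tag{S.2}$$

*Step 3: $f$ is $C^2$ and $f''$ is convex.* For fixed $t$, the right side of (S.2) is continuous in $m$, so $\bar\gamma$ is locally bounded. If $\bar\gamma<C$ on an open subinterval, then $f(s)-Cs^2/2$ is concave there. Indeed, otherwise it would have an interior local minimum after subtraction of an affine function, and $\bar\gamma\ge C$ at that point. Thus $g$ is locally Lipschitz, and $g'=\bar\gamma$ almost everywhere.

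The identity $(A+B)(p^2A+q^2B)-AB=(pA-qB)^2$ and (S.2) give, for almost every $m$,
$$pqt\,g'(m)\le p^2\big(g(m)-g(m-qt)\big)+q^2\big(g(m+pt)-g(m)\big).$$
This inequality is linear in $g$ and invariant under translations. It therefore holds locally, for small $t$, for each mollification $g_\delta$ of $g$. For $g_\delta$, the right side minus the left side equals $p^2q^2t^3g_\delta'''(m)/6+o(t^3)$, so $g_\delta'''\ge0$. Consequently, $g'$ has a nonnegative second distributional derivative and agrees almost everywhere with a convex function $\gamma\geq 0$. Since $g$ is locally Lipschitz and $\gamma$ is continuous, $f$ is $C^2$ and $f''=\gamma=\bar\gamma$ everywhere.

*Step 4: concavity and positivity.* The convex function $\gamma$ has a second-order expansion at almost every point. Its coefficient $\gamma''$ is the density of the absolutely continuous part of the nonnegative measure $D^2\gamma$. At such a point $m$,
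$$\frac A{qt}=\gamma-\frac{qt}2\gamma'+\frac{q^2t^2}6\gamma''+o(t^2),\qquad \frac B{pt}=\gamma+\frac{pt}2\gamma'+\frac{p^2t^2}6\gamma''+o(t^2).$$
If $\gamma(m)>0$, then (S.2) yields
$$1\ge pqt\,\gamma\Big(\frac1A+\frac1B\Big)=1+pqt^2\Big(\frac{\gamma'^2}{4\gamma^2}-\frac{\gamma''}{6\gamma}\Big)+o(t^2).$$
Hence $2\gamma\gamma''\ge3\gamma'^2$ almost everywhere on the nonempty open set $\{\gamma>0\}$. On this set, $u=\gamma^{-1/2}$ satisfies
$$D^2u=\tfrac34\gamma^{-5/2}\gamma'^2\,\mathrm dm-\tfrac12\gamma^{-3/2}D^2\gamma\le0,$$
because $D^2\gamma\ge\gamma''\,\mathrm dm$. So $u$ is concave on each component. If a component had an endpoint in $\mathbb D$, then $u$ would tend to $+\infty$ there, which is impossible for a concave function. Thus $\gamma>0$ on $\mathbb D$, and (ii) follows.

(ii)⇒(i): The critical points of $F_p$ lie on the diagonal and are global minimizers. By interchanging $(x,p)$ and $(y,q)$, it suffices to apply Lemma S.2 at points with $x<y$. With $u=(f'')^{-1/2}$ and $A,B$ as in Step 2, the required inequality is
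$$\frac{(A+B)^2}{u(m)^2}\le\frac{B^2}{p\,u(x)^2}+\frac{A^2}{q\,u(y)^2}.\tag{S.3}$$
Define $w_x,w_y>0$ by
$$A=\int_x^mu^{-2}=\frac{qt}{u(m)w_x},\qquad B=\int_m^yu^{-2}=\frac{pt}{u(m)w_y}.$$
Every positive affine function $\ell$ satisfies $\int_x^m\ell^{-2}=qt/(\ell(x)\ell(m))$, and similarly on $[m,y]$. The function $u$ lies above its chords and below a supporting line $\ell$ at $m$. It follows that
$$u(x)\le w_x\le\ell(x),\qquad u(y)\le w_y\le\ell(y).$$
In particular, $pw_x+qw_y\le u(m)$, so $A+B\le t/(w_xw_y)$. The right side of (S.3) is at least
$$\frac{B^2}{pw_x^2}+\frac{A^2}{qw_y^2}=\frac{t^2}{u(m)^2w_x^2w_y^2}.$$
This proves (S.3). ∎

## Appendix B. Proofs of results in Section 3

We prove the criterion in a form that also serves Sections 4 and 5. Let $\mathbb D\subseteq\mathbb R^d$ be open and convex, and let $f$ be $C^2$ with positive definite Hessian. Put
$$V=(\nabla^2f)^{-1},\qquad\psi_m(x)=\nabla f(x)-\nabla f(m),\qquad\beta_m(x)=f(x)-f(m)-\langle\nabla f(m),x-m\rangle.$$
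Fix $\varepsilon\ge0$. For $m\in\mathbb D$, $\xi\in\mathbb R^d$ and $\lambda\in\mathbb R$, define
$$W_{m,\xi,\lambda}(x)=\big\langle V(x)(\xi+\lambda\psi_m(x)),\,\xi+\lambda\psi_m(x)\big\rangle+\varepsilon\lambda^2\beta_m(x).$$
This function is nonnegative. Its value at $x=m$ is $\langle V(m)\xi,\xi\rangle$ for every $\lambda$.

**Lemma S.3.** *The following statements are equivalent:*

*(i) $J_f$ satisfies (QC) if $\varepsilon=0$, and $(J_f)^{1+1/\varepsilon}$ is convex if $\varepsilon>0$;*

*(ii) for all $m$ and $\xi$, there is $\lambda$ such that $W_{m,\xi,\lambda}$ is concave at $m$.*

*Moreover, (ii) follows if (i) holds on all finite $\sigma$-algebras with at most $d+2$ atoms.*

*Proof.* Any two simple random vectors are measurable with respect to one finite $\sigma$-algebra. On a $\sigma$-algebra with $n$ atoms, $J_f$ is a $C^2$ function on $\mathbb D^n$. At a point $X$ with mean $m$, its value and its first two derivatives in a direction $H$ are
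$$J=\mathbb E[\beta_m(X)],\qquad J'=\mathbb E\langle\psi_m(X),H\rangle,$$
$$J''=\mathbb E\langle\nabla^2f(X)H,H\rangle-\langle\nabla^2f(m)\mathbb EH,\mathbb EH\rangle.$$
By strict convexity of $f$, the critical points are the constants, and $J>0$ elsewhere.

Statement (i) is equivalent to the following condition, for all nonconstant $X$ and all $H$:
$$\begin{cases}J'=0\ \Rightarrow\ J''\ge0,&\text{if }\varepsilon=0,\\ J''+(J')^2/(\varepsilon J)\ge0,&\text{if }\varepsilon>0.\end{cases}\tag{S.4}$$
For $\varepsilon=0$, this is Lemma S.2. For $\varepsilon>0$, it follows by differentiating $(J_f)^{1+1/\varepsilon}$ twice. The constants cause no difficulty: a segment either consists of constants or contains at most one, and two convex pieces joined at a common minimum form a convex function.

(ii)⇒(i): Given $X$ and $H$, set $\xi=\nabla^2f(m)\mathbb EH$ and take $\lambda$ from (ii). Then
$$\mathbb E[W_{m,\xi,\lambda}(X)]\le\langle V(m)\xi,\xi\rangle=\langle\xi,\mathbb EH\rangle.$$
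For all $x\in\mathbb D$ and $v,\eta\in\mathbb R^d$, completing the square gives
$$\langle\nabla^2f(x)v,v\rangle\ge2\langle\eta,v\rangle-\langle V(x)\eta,\eta\rangle.\tag{S.5}$$
Apply this with $x=X$, $v=H$ and $\eta=\xi+\lambda\psi_m(X)$, and take expectations. We obtain
$$J''\ge2\lambda J'+\varepsilon\lambda^2J,\tag{S.6}$$
which implies (S.4).

(i)⇒(ii): Fix $m$ and $\xi$, and write $W_\lambda=W_{m,\xi,\lambda}$ and $w_0=\langle V(m)\xi,\xi\rangle$. We first show that
$$\min_\lambda\mathbb E[W_\lambda(X)]\le w_0\tag{S.7}$$
whenever $X$ has mean $m$ and takes at most $d+2$ values.

This is clear for constant $X$. Otherwise, $\mathbb E[W_\lambda(X)]$ is a strictly convex quadratic in $\lambda$. Let $\lambda$ be its minimizer and $w$ its minimum, and set $H=V(X)(\xi+\lambda\psi_m(X))$, which is a function of $X$. The first-order condition is $J'=-\varepsilon\lambda J$. Therefore
$$w=\mathbb E\langle\nabla^2f(X)H,H\rangle+\varepsilon\lambda^2J=\langle\xi,\mathbb EH\rangle+\lambda J'+\varepsilon\lambda^2J=\langle\xi,\mathbb EH\rangle.$$
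In both cases, (S.4) gives $J''+\varepsilon\lambda^2J\ge0$. Together with (S.5) at $x=m$, this yields
$$w\ge\langle\nabla^2f(m)\mathbb EH,\mathbb EH\rangle\ge2w-w_0,$$
which proves (S.7).

It remains to find one $\lambda$ that works for all $X$. For $x\in\mathbb D$, define a convex function on $\mathbb R\times\mathbb R^d$ by
$$G_x(\lambda,\kappa)=W_\lambda(x)-w_0-\langle\kappa,x-m\rangle.$$
Let $S\subset\mathbb D$ have at most $d+2$ points. The probability measures $\mu$ on $S$ form a compact simplex, and $\int G_x\,\mathrm d\mu(x)$ is continuous, affine in $\mu$ and convex in $(\lambda,\kappa)$. The minimax theorem (Sion, 1958) therefore gives
$$\inf_{\lambda,\kappa}\max_{x\in S}G_x(\lambda,\kappa)=\sup_\mu\inf_{\lambda,\kappa}\int G_x(\lambda,\kappa)\,\mathrm d\mu(x)\le0.$$
For the last inequality, the inner infimum is $-\infty$ unless $\mu$ has mean $m$, and in that case (S.7) applies.

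Thus any $d+2$ of the closed convex sets $\{G_x\le\delta\}$, with $x\in\mathbb D$ and $\delta>0$, have a common point. By Helly's theorem in $\mathbb R^{d+1}$, so does any finite number of them.

One such finite intersection is compact. Take $\delta=1$, and let $x$ range over the vertices of a simplex in $\mathbb D$ with $m$ in its interior. Averaging the inequalities $G_x\le1$ with the barycentric weights of $m$ bounds $\lambda$. Since $W_\lambda\ge0$, we also have $\langle\kappa,x-m\rangle\ge-1-w_0$ at every vertex, which bounds $\kappa$.

By compactness, some $(\lambda,\kappa)$ satisfies $G_x(\lambda,\kappa)\le0$ for all $x\in\mathbb D$. This is (ii). ∎

For completeness, these computations also give (2). If $1/f''$ is concave, then (S.6) holds with $\lambda=0$. Conversely, taking $H=1/f''(X)$ in $J''\ge0$ gives $\mathbb E[1/f''(X)]\le1/f''(\mathbb E[X])$.

*Proof of Theorem 2.* The implication (i)⇒(ii) is immediate.

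(ii)⇒(iii): We start with an exchange argument, as in Hu and Wang (2026, Proposition 1). Let $(X,Y)$ equal $(x,y)$ or $(y,x)$, each with probability $1/2$. Then $0=J_f((X+Y)/2)\le J_f(X)$. So $f$ is midpoint convex and, being measurable, convex. By Theorem 1, it is regular. Lemma S.3 with $d=1$, $\varepsilon=0$ and $\xi=1$ gives (3) with $(a,b)=(1-\lambda f'(m),\lambda)$.

(iii)⇒(i): We first check that $a+bf'(m)\ne0$. Otherwise, the affine majorant in (3) would be nonnegative and vanish at the interior point $m$, so it would vanish identically. This would force $a+bf'\equiv0$, which is impossible for regular $f$.

Given $\xi$, put $\lambda=\xi b/(a+bf'(m))$. With $\varepsilon=0$, the function $W_{m,\xi,\lambda}$ is a nonnegative multiple of the function in (3). Lemma S.3 now gives (i). ∎

## Appendix C. Proofs of results in Section 4

The next lemma shows that an unbounded direction of the domain determines $\lambda$.

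**Lemma S.4.** *In the setting of Lemma S.3, suppose that $W_{m,\xi,\lambda}$ is concave at $m$. Let $v\ne0$ satisfy $m+sv\in\mathbb D$ for all $s\ge0$, and set*
$$T=\lim_{s\to\infty}\langle\psi_m(m+sv),v\rangle\in(0,\infty].$$
*Then $\lambda=-\langle\xi,v\rangle/T$, where the quotient is $0$ if $T=\infty$.*

*Proof.* Let $\tau(s)=\langle\psi_m(m+sv),v\rangle$. Then $\tau(0)=0$ and $\tau'(s)=\langle\nabla^2f(m+sv)v,v\rangle>0$. By the Cauchy–Schwarz inequality and the existence of an affine majorant, there is $C>0$ such that
$$\big(\langle\xi,v\rangle+\lambda\tau(s)\big)^2\le W_{m,\xi,\lambda}(m+sv)\,\tau'(s)\le C(1+s)\,\tau'(s).$$
Suppose the conclusion fails. Whether $T$ is finite or not, there is then $\delta>0$ with $|\langle\xi,v\rangle+\lambda\tau(s)|\ge\delta(1+\tau(s))$ for all large $s$. For these $s$,
$$\frac{\tau'(s)}{(1+\tau(s))^2}\ge\frac{\delta^2}{C(1+s)}.$$
The left side is integrable at infinity and the right side is not, a contradiction. ∎

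*Proof of Theorem 3.* (i)⇒(ii): By Theorem 2, $f$ is regular. Take $\varepsilon=0$ and $\xi=1$. For each $m$, Lemma S.3 provides $\lambda$ such that $W_{m,1,\lambda}$ is concave at $m$. Apply Lemma S.4 with $v=1$, so that $T=\theta-f'(m)$.

If $\theta=\infty$, then $\lambda=0$ and $W_{m,1,\lambda}=1/f''$. If $\theta<\infty$, then $\lambda=1/(f'(m)-\theta)\neq0$. In this case $1+\lambda\psi_m=\lambda(f'-\theta)$, so $W_{m,1,\lambda}=\lambda^2R$. Hence $1/f''$ or $R$, respectively, is concave at every point.

(ii)⇒(iii): In case (a), $J_f$ is convex by (2). In case (b), define $h$ by $h'=1/(\theta-f')>0$. Then $h''=1/R$, so $J_h$ is convex by (2).

(iii)⇒(i): Convexity implies (QC). If $f'=(\theta h'-1)/h'$, apply Corollary 1 to $h$.

Finally, if $J_f$ is convex, then $1/f''$ is concave and grows at most linearly. This forces $\theta=\infty$, so $J_f$ is not convex in case (b). ∎

*Proof of Proposition 1.* Apply Lemma S.3 with $\varepsilon=1/(r-1)$. By homogeneity in $(\xi,\lambda)$, it suffices to consider $\xi=1$. By Lemma S.4, the only possible choice is $\lambda=1/(f'(m)-\theta)$, for which
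$$W_{m,1,\lambda}=\lambda^2(R+\varepsilon\beta_m).$$
Since $\beta_m-f$ is affine, this function is concave at $m$ if and only if $R+\varepsilon f$ is. Letting $m$ vary proves the claim. ∎

## Appendix D. Proofs of results in Section 5

*Proof of Theorem 4.* (ii)⇒(i): We have $J_f(X)=J_{f_0}(\langle\pi,X\rangle)$, so (QC) follows from Theorem 3. Restricting to random vectors with values on one ray shows that $J_f$ is not convex.

(i)⇒(ii): Apply Theorems 1 and 2 on each line that meets $\mathbb D$. The restriction of $f$ to the line is either affine or regular, with second derivative $u^{-2}$ for a positive concave $u$. In both cases, the second derivative along the line is nonnegative and convex. In particular, $f$ is convex and hence locally Lipschitz.

*Step 1: $f$ is $C^2$.* Let $f$ be $K$-Lipschitz on a ball $B(z,3\delta)\subseteq\mathbb D$, and let $v$ be a unit vector. For $x\in B(z,2\delta)$, convexity of the second derivative along the line gives
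$$0\le\partial_v^2f(x)\le\frac1{2\delta}\int_{-\delta}^{\delta}\partial_v^2f(x+sv)\,\mathrm ds\le\frac K\delta.$$
For $x\in B(z,\delta)$, the convex function $s\mapsto\partial_v^2f(x+sv)$ therefore takes values in $[0,K/\delta]$ on $[-\delta,\delta]$. Its one-sided slopes at $0$ are thus at most $K/\delta^2$ in absolute value.

Integrating by parts along lines, we obtain $|\partial_v^3f|\le K/\delta^2$ on $B(z,\delta)$ in the sense of distributions. By polarization, every third-order partial derivative is a linear combination of operators $\partial_v^3$. So all third-order distributional derivatives of $f$ are locally bounded, and $f$ is $C^2$.

*Step 2: removing the affine directions.* If $v\neq0$ lies in the kernel of $\nabla^2f(x)$, then the restriction of $f$ to the line through $x$ with direction $v$ is not regular, so it is affine. By Lemma S.1, $f$ is affine on all parallel lines. Since the Hessian is positive semidefinite, its kernel is therefore a subspace $L$ that does not depend on $x$.

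For $v\in L$, the function $\partial_vf$ has zero gradient and is constant. After subtracting a linear function, we may thus write $f=f_0\circ P$, where $P$ is the orthogonal projection onto $L^\perp$. The function $f_0$ is $C^2$ with positive definite Hessian on the open convex cone $\mathbb D_0=P\mathbb D\subseteq L^\perp$.

We have $J_f(X)=J_{f_0}(PX)$, and every element of $\mathcal X_s(\mathbb D_0)$ has the form $PX$ with $X\in\mathcal X_s(\mathbb D)$. Hence $J_{f_0}$ satisfies (QC) and is not convex. In particular, $\dim L^\perp\ge1$.

*Step 3: $\dim L^\perp=1$.* Suppose that $\mathbb D_0$ contains linearly independent vectors $v_1$ and $v_2$, and fix $m\in\mathbb D_0$. Both rays $m+sv_i$, $s\geq0$, lie in $\mathbb D_0$. Let $T_1$ and $T_2$ be the limits in Lemma S.4 for $f_0$; they do not depend on $\xi$. For every $\xi$, the number $\lambda$ provided by Lemma S.3 with $\varepsilon=0$ satisfies
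$$-\lambda=\langle\xi,v_1\rangle/T_1=\langle\xi,v_2\rangle/T_2.$$
Thus $v_1/T_1=v_2/T_2$, and linear independence forces $T_1=T_2=\infty$. So $\lambda=0$ for all $m$ and $\xi$. By (S.6), $J''\ge0$ in every direction, which makes $J_{f_0}$ convex. This is a contradiction.

It follows that $\mathbb D_0$ is a line or an open half-line. On a line, the positive concave function $(f_0'')^{-1/2}$ would be constant, and $J_{f_0}$ would be a positive multiple of the variance, which is convex. Hence $\mathbb D_0=\{s\pi:s>0\}$ for a unit vector $\pi$. Identifying it with $\mathbb R_+$, we have $f(x)=f_0(\langle\pi,x\rangle)$, and $f_0$ is reciprocal by Theorem 3. ∎
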